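\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ZL}{\mathbb Z[z^{\pm1}]}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\sdim}{\mathrm{sdim}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\uh}{{\upharpoonright}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\title{Counting the Length Functions of Self-Similar Fractal Trees of a Given Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Porter showed that the similarity dimension of the fractal generated by a finite tree is, up to normalization, the channel capacity of the length function that records the depths of the terminal nodes. We ask how many length functions can have the same capacity. We prove that, up to a permutation of the letters, at most $C^k$ positive integer-valued length functions on $k$ letters share a capacity, where $C$ is an absolute constant. One capacity is shared by at least $2^{k-1}$ of them for every $k\geq2$, so the bound is sharp apart from the value of $C$. The best published bound known to us that is independent of the capacity is $\exp(O(k^5\log k))$. More generally, for every non-reciprocal algebraic number $\theta$, a nonzero number can be written in at most $C^k$ ways as an unordered sum of $k$ signed powers of $\theta$ with no vanishing subsum. As a consequence, over a given alphabet, the similarity dimension of a fractal tree with $k$ terminal nodes leaves at most $C^k$ possibilities, up to relabeling, for the function sending a coding sequence to the effective dimension of its point.
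\end{abstract}

\maketitle

\section{Opening}

A finite tree $T$ over an $m$-letter alphabet generates a self-similar fractal $F_T$. If $T$ has $k$ terminal nodes, their depths define a length function $\ell$ on $k$ letters, in the sense of coding with unequal costs. Building on work of Lutz and Mayordomo \cite{LM08}, Porter \cite{Por24} showed that a point $x\in F_T$ with coding sequence $y$ has effective dimension
\[
\dim(x)=\sdim(F_T)\dim^{\mu_\ell}(y),
\]
where $\mu_\ell$ is a Bernoulli measure built from $\ell$. He also showed that $\log(m)\cdot\sdim(F_T)$ is the channel capacity of $\ell$, that is, the number $\alpha$ with
\begin{equation}\tag{$\dagger$}\label{eq-cap}
\sum_{i=0}^{k-1}2^{-\alpha\ell(i)}=1.
\end{equation}

The tree thus enters the dimension formula twice, once through the number $\alpha$ and once through the whole function $\ell$. In this article we ask how far the first determines the second. Call the multiset of values of $\ell$ its \emph{profile}, and let $N_\alpha(k)$ be the number of profiles of length functions on $k$ letters with capacity $\alpha$. Different profiles can have the same capacity, as $\{2,3\}$ and $\{1,5\}$ do. How large can
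\[
N(k)=\sup_\alpha N_\alpha(k)
\]
be? The difficulty lies in the supremum. As $\alpha$ tends to $0$, the depths and the algebraic degree of $2^\alpha$ are unbounded, and it is not even evident that $N(k)$ is finite.

Our main result, Theorem \ref{thm-main}, states that there is an absolute constant $C$ such that
\[
2^{k-1}\leq N(k)\leq C^k\qquad\text{for all }k\geq2.
\]
So the capacity together with $O(1)$ bits per terminal node specifies the profile, however deep the tree may be. The upper bound is a case of Theorem \ref{thm-general}, which counts sums of signed powers of any non-reciprocal algebraic number that have a given value and no vanishing subsum. We do not determine the best value of $C$. We also show that
\begin{enumerate}
\item the profile is precisely the information about $T$ that is carried by the effective dimensions of its points, indexed by their coding sequences;
\item for fixed $k$, a length function outside a finite union of hyperplanes is determined, up to a permutation, by $k$ and its capacity; and
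\item the exponential bound fails if lengths of the form $a+b\log 3$ are allowed.
\end{enumerate}

The article is arranged as follows. Section \ref{sec-background} fixes notation, and Section \ref{sec-picture} describes earlier work and the sources of our methods. In Section \ref{sec-identity} we turn Equation \eqref{eq-cap} into an identity between polynomials, which already gives the exponential bound when the lengths are distinct. Section \ref{sec-repeated} treats repeated lengths and completes the proof. In Section \ref{sec-trees} we return to fractal trees and establish (1)--(3).

\section{Background}\label{sec-background}

Logarithms are to the base $2$. Constants implied by $O(\cdot)$ are absolute unless a subscript shows otherwise. Let $\Sigma_k=\{0,\dots,k-1\}$, with $\Sigma_k^*$ and $\Sigma_k^\infty$ the sets of finite and infinite words over it. For $k\geq2$, a \emph{length function} on $\Sigma_k$ is a map $\ell$ from $\Sigma_k$ to the positive integers, extended additively to words. Its \emph{capacity} is the unique $\alpha>0$ satisfying \eqref{eq-cap}, and $\mu_\ell$ is the Bernoulli measure with weights $2^{-\alpha\ell(i)}$.

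For $m\geq 2$, a finite tree $T\subseteq\Sigma_m^*$ is given by a prefix-free set of terminal nodes $\tau_0,\dots,\tau_{k-1}$, where we always take $k\geq2$. Its length function is $\ell_T(i)=|\tau_i|$, and its profile is that of $\ell_T$. A sequence $y\in\Sigma_k^\infty$ is the \emph{coding sequence} of the point $x_T(y)=\tau_{y(0)}\tau_{y(1)}\cdots$, and $F_T$ is the set of all such points. The similarity dimension $\sdim(F_T)$ is the number $\beta$ with $\sum_i m^{-\beta|\tau_i|}=1$, so the capacity of $\ell_T$ is $\beta\log m$ \cite[Theorem 4.1]{Por24}.

Write $K$ for prefix-free Kolmogorov complexity and $x\uh n$ for the first $n$ symbols of $x$. The effective dimension of $x\in\Sigma_m^\infty$ is $\dim(x)=\liminf_n K(x\uh n)/(n\log m)$. Written out, the dimension formula \cite[Theorem 4.2]{Por24} reads
\begin{equation}\label{eq-porter}
\dim(x_T(y))=\liminf_{n\to\infty}\frac{K(y\uh n)}{\ell_T(y\uh n)\log m}.
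\end{equation}

We identify a real Laurent polynomial $f$ with its sequence of coefficients $(f[n])_{n\in\Z}$. The support $\supp f$ and the norms $\|f\|_p$ refer to this sequence, and the product of $f$ with a square-summable sequence is their convolution. The \emph{translates} of $f$ are the polynomials $z^nf$. The \emph{order} of $f\neq0$ is $\min\supp f$. We put $f^*(z)=f(1/z)$.

A nonzero algebraic number $\theta$, with primitive minimal polynomial $P\in\Z[z]$, is \emph{non-reciprocal} if $1/\theta$ is not a conjugate of $\theta$, that is, if $P^*(\theta)\neq0$. Every $Q\in\ZL$ is a sum of $\|Q\|_1$ signed monomials $\pm z^n$, and a \emph{subsum} of $Q$ is the sum of some of these. We call $Q$ a \emph{representation} of $v$ if $Q(\theta)=v$. It is \emph{nondegenerate} if no nonempty subsum vanishes at $\theta$.

\section{The bigger picture}\label{sec-picture}

When $2^\alpha$ is an integer, \eqref{eq-cap} is Kraft's equality, and $N_\alpha(k)$ counts Huffman codes up to equivalence. This case is well understood. Boyd \cite{Boy75} and Flajolet and Prodinger \cite{FP87}, among others, proved that $N_1(k)$ is asymptotic to a constant times $(1.794\ldots)^k$. Elsholtz, Heuberger and Prodinger \cite{EHP13} give precise asymptotics for all integer bases, along with a history of the problem. For any one capacity, choosing the lengths in increasing order gives $N_\alpha(k)\leq(1+\alpha^{-1}\log k)^k$, but this bound is lost as $\alpha\to0$.

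Coincidences between capacities for very small $k$ arise in the Lipschitz classification of Cantor sets. Rao, Ruan and Wang \cite{RRW12} and Luo, Ruan and Wang \cite{LRW17} study them through the factorization of trinomials and quadrinomials. The pair $\{2,3\}$, $\{1,5\}$ appears in \cite{RRW12}.

For general $k$, the finiteness of $N(k)$ follows from the theorem of Evertse, Schlickewei and Schmidt \cite{ESS02} on linear equations in a multiplicative group. The strongest published form that we know is due to Amoroso and Viada \cite[Theorem 6.2]{AV09}: an equation $c_1x_1+\dots+c_kx_k=1$ has at most $(8k)^{4k^4(k+\varrho+1)}$ solutions without vanishing subsums in a subgroup of $(\mathbb C^\times)^k$ of rank $\varrho$. In our setting $\varrho=k$, and so
\[
N(k)\leq(8k)^{4k^4(2k+1)}.
\]
These theorems apply far more widely than ours. In the case at hand we obtain the true order of $\log N(k)$, which is $k$, and we use neither heights nor the subspace theorem.

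Our starting point is a device of Ljunggren \cite{Lju60}: replacing a factor $P$ of a polynomial by $P^*$ does not change the sum of the squares of the coefficients. Schinzel \cite{Sch69} made this the basis of his work on lacunary polynomials, and Sawin, Shusterman and Stoll \cite{SSS20} give a recent account. The quotient $P^*/P$ is also central to Smyth's lower bound for the Mahler measure of non-reciprocal numbers \cite{Smy71}. The device is normally used to study the factors of one sparse polynomial. We use it to count the sparse multiples of one factor. We combine it with the fact that the lowest terms of a vanishing sum must cancel, which is familiar from linear equations over function fields (compare \cite{EZ08}).

Repeated lengths call for a further argument, since they make the sum of squares large. That argument uses rounding one binary digit at a time, as in discrepancy theory \cite{LSV86}, with random choices as in Maurey's empirical method \cite{Pis81}. One step, Lemma \ref{lem-forest}, is in the spirit of the sampling lemma of Karger, Klein and Tarjan \cite{KKT95}. We prove all that we need of these ideas.

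\section{From capacities to polynomial identities}\label{sec-identity}

\subsection{The isometry attached to a capacity}
For a length function $\ell$ on $\Sigma_k$, put
\[
f_\ell(z)=1-\sum_{i=0}^{k-1}z^{\ell(i)}.
\]
This polynomial carries the same information as the profile. By \cite[Theorem 5.2]{Por24}, $f_{\ell_T}$ is the reversed characteristic polynomial of the directed graph associated there with $T$.

\begin{lem}\label{lem-nonrec}
If $\ell$ has capacity $\alpha$, then $\theta=2^{-\alpha}$ is a non-reciprocal algebraic number, and $\sum_iz^{\ell(i)}$ is a nondegenerate representation of $1$.
\end{lem}

\begin{proof}
We have $f_\ell(\theta)=0$, while $f_\ell(1/\theta)<0$. So $1/\theta$ is not a conjugate of $\theta$. Every nonempty subsum is positive at $\theta$.
\end{proof}

Now let $\theta$ be any non-reciprocal algebraic number, with primitive minimal polynomial $P$. The function $P^*/P$ has modulus $1$ on the unit circle. Let $w$ be its sequence of Fourier coefficients, which are real. By Parseval's identity,
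\begin{equation}\label{eq-isom}
\|wf\|_2=\|f\|_2\quad\text{for every real Laurent polynomial }f.
\end{equation}
If $f\in\ZL$ vanishes at $\theta$, then $f=Pg$ with $g\in\ZL$ by Gauss's lemma. Hence $wf=P^*g$, and so
\begin{equation}\label{eq-lift}
wf\in\ZL\qquad\text{and}\qquad P\cdot(wf)=P^*f.
\end{equation}

\subsection{Recovering positions}
We next show that, in the identity \eqref{eq-lift}, it is nearly enough to know the pieces up to translation.

\begin{dfn}
A \emph{list} is a finite, possibly empty, sequence of real Laurent polynomials, each taken up to translation. A polynomial is \emph{assembled} from the list $(g_1,\dots,g_j)$ if it equals $\sum_iz^{n_i}g_i$ for some integers $n_i$. A \emph{catalog} is a set $\cC$ of lists that is closed under reordering. Different orderings are counted separately in $|\cC|$.
\end{dfn}

\begin{lem}\label{lem-assemble}
Let $\theta$ be non-reciprocal, let $Q_0\in\ZL$ satisfy $v=Q_0(\theta)\neq0$, and let $\cC$ be a catalog of lists of length at most $j$. There are at most $16^{j+k+1}|\cC|$ nondegenerate representations $Q$ of $v$ such that $\|Q\|_1\leq k$ and $w(Q-Q_0)$ is assembled from a list in $\cC$.
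\end{lem}

\begin{proof}
For such a $Q$, Equation \eqref{eq-lift} gives
\[
P^*Q_0-P^*Q+\sum_iz^{n_i}Pg_i=0.
\]
Split $Q$ into signed monomials. The left side is then a sum of at most $j+k+1$ items of four kinds: the single item $P^*Q_0$, translates of $P^*$, translates of $-P^*$, and the items $z^{n_i}Pg_i$.

Put each item in a block of its own. Suppose that some block has a nonzero sum. Since the total is zero, the least order of a nonzero block sum is attained by at least two blocks. Merge two such blocks, and repeat. The process ends with every block summing to zero.

Let $B$ be the final block containing $P^*Q_0$. Its sum has the form $P^*Q_0-P^*Q'+PG$, where $Q'$ is a subsum of $Q$ and $G$ is a Laurent polynomial. Evaluating at $\theta$ and using $P^*(\theta)\neq0$, we get $Q'(\theta)=v$. The complementary subsum vanishes at $\theta$, so it is empty. Thus $B$ contains all the items that come from $Q$.

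The mergers that formed $B$ make up a binary tree, which we draw in the plane. Record this tree and the kind of each leaf. Record also a list in $\cC$ that begins with the $g_i$ occurring in $B$, in the order of the leaves. This record gives each item of $B$ up to translation. At an internal vertex, the two sums being merged are nonzero and have the same order, which fixes their relative position. Working up from the leaves, we recover the items of $B$ up to one common translation. The known item $P^*Q_0$ fixes that translation. So the record determines $Q$.

There are at most $4^{i-1}$ plane binary trees with $i$ leaves. The number of records is therefore at most $|\cC|\sum_{i=1}^{j+k+1}4^{i-1}4^i\leq16^{j+k+1}|\cC|$.
\end{proof}

\begin{cor}
For each $\alpha$, at most $2^{9k+10}$ profiles consisting of $k$ distinct lengths have capacity $\alpha$.
\end{cor}

\begin{proof}
If the lengths are distinct, then \eqref{eq-isom} and \eqref{eq-lift} give $\|wf_\ell\|_1\leq\|wf_\ell\|_2^2=k+1$. Apply Lemmas \ref{lem-nonrec} and \ref{lem-assemble} with $Q_0=1$, taking for $\cC$ the fewer than $2^{k+2}$ lists with at most $k+1$ entries, each equal to $\pm1$.
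\end{proof}

\section{Repeated lengths}\label{sec-repeated}

When lengths repeat, $\|f_\ell\|_2^2$ can be as large as $k^2+1$, and the argument just given yields only $2^{O(k^2)}$. We have to group the monomials of $wf_\ell$ into $O(k)$ pieces whose shapes take $O(k)$ bits to describe in total. The following theorem does this.

\begin{thm}\label{thm-catalog}
Let $w$ be a real square-summable sequence satisfying \eqref{eq-isom}, and let $k\geq1$. Let $\cF$ be a finite set of polynomials $f\in\ZL$ with $\|f\|_1\leq k$ and $wf\in\ZL$. Then there is a catalog of $2^{O(k)}$ lists, each of length $O(k)$, such that $wf$ is assembled from one of them for at least half of the $f\in\cF$.
\end{thm}

We will write $f=\sum_s2^s\eps_s$, where $\eps_s$ consists of random signs on $O(2^{-s}k)$ positions. At level $s$ we can then afford $O(s+1)$ bits per position, and this is enough to describe $w\eps_s$ very accurately. Finally we add up the approximations, starting from the sparsest level and rounding as we go.

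\subsection{Approximating one level}
Put $\pi(n)=w[n]^2$. By \eqref{eq-isom} with $f=1$, this is a probability distribution on $\Z$. So is
\[
\nu(t)=\sum_{a\in\Z}\pi(a)\pi(a+t),
\]
and $\nu(t)=\nu(-t)$. Let $t_1,t_2,\dots$ be independent random integers with distribution $\nu$. We call them \emph{offsets}.

\begin{lem}\label{lem-forest}
Let $R\subseteq\Z$ be finite and let $D\geq1$ be an integer. There is a forest on $R$, determined by $R$, $D$ and the offsets, with the following properties.
\begin{itemize}
\item[(i)] Each edge has a label $b\geq1$ and is of the form $\{n,n+t_b\}$. The product of all the labels is at most $(16D)^{|R|}$.
\item[(ii)] If $X=\sum\nu(n'-n)$, summed over ordered pairs $n,n'\in R$ in different components, then $\Ex X\leq16|R|/D$.
\end{itemize}
\end{lem}

\begin{proof}
Start with no edges and proceed in stages $i=0,1,\dots$. Let $A_i$ be the union of the components with at least $2^i$ points at the start of stage $i$. The stage has one step for each $b$ with $D2^i\leq b<D2^{i+1}$. In step $b$, as long as there are points $n,n+t_b\in A_i$ in different components, join them by an edge labeled $b$, taking the least such $n$. We have $R=A_0\supseteq A_1\supseteq\cdots$, and these sets are eventually empty.

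The set $A_i$ starts with at most $2^{-i}|R|$ components, so stage $i$ adds at most $2^{-i}|R|$ edges. There are at most $|R|$ edges in all. The sum of the logarithms of the labels is thus at most
\[
|R|\log D+|R|\sum_{i\geq0}(i+1)2^{-i}=|R|(\log D+4),
\]
which proves (i).

During stage $i$, call a component of $A_i$ \emph{small} if it has fewer than $2^{i+1}$ points. Let $Y$ be the sum of $\nu(n'-n)$ over the pairs $n,n'\in A_i$ that currently lie in different components, with that of $n$ small. This quantity does not increase during the stage. Let $Y_i$ be its final value.

Given the offsets before step $b$, the current value of $Y$ is the expected number of points $n$ in small components such that $n+t_b$ lies in another component of $A_i$. The component of each such point takes part in a merger in step $b$. So the expected number of components that take part in mergers is at least $Y/2^{i+1}$, and the expected drop in the number of components is at least $Y/2^{i+2}$. Summing over the $D2^i$ steps gives
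\[
D2^i\cdot\frac{\Ex Y_i}{2^{i+2}}\leq2^{-i}|R|,\qquad\text{that is,}\qquad \Ex Y_i\leq\frac{4\cdot2^{-i}|R|}{D}.
\]
Suppose that $n,n'$ end in different components, and take the last $i$ with $n,n'\in A_i$. One of the two lies in a small component at the end of stage $i$. Hence $X\leq2\sum_iY_i$, and (ii) follows.
\end{proof}

Let $\eps$ be a polynomial with coefficients $\pm1$ on $R$ and $0$ elsewhere. For each component $\Gamma$ of the forest, define
\[
V_\Gamma(a)=\sum_{n\in\Gamma}\pi(a-n),\qquad
y_\Gamma[a]=\begin{cases}\sum_{n\in\Gamma}\eps[n]\,w[a-n]&\text{if }V_\Gamma(a)\geq1/D,\\ 0&\text{otherwise.}\end{cases}
\]

\begin{lem}\label{lem-level}
With this notation, the following hold.
\begin{itemize}
\item[(i)] $\sum_\Gamma|\supp y_\Gamma|\leq D|R|$. In particular each $y_\Gamma$ is a Laurent polynomial.
\item[(ii)] If the signs are uniform and independent of each other and of the offsets, then
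\[
\Ex\Bigl\|w\eps-\sum_\Gamma y_\Gamma\Bigr\|_4^4\leq\frac{51|R|}{D}.
\]
\item[(iii)] Fix $D$, the offsets and $j\geq1$. The lists $(y_\Gamma)_\Gamma$ obtained from all $R$ with $|R|\leq j$, all signs, and all orderings of the components number at most $(2D)^{O(j)}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) This holds because $\sum_aV_\Gamma(a)=|\Gamma|$.

(ii) Condition on the offsets. The coefficient of $w\eps-\sum_\Gamma y_\Gamma$ at $a$ is a linear combination of independent signs. Its variance $\sigma(a)$ is the sum of those $V_\Gamma(a)$ that are less than $1/D$, and its fourth moment is at most $3\sigma(a)^2$. Moreover,
\[
\sum_a\sigma(a)^2\leq\frac1D\sum_a\sum_\Gamma V_\Gamma(a)+\sum_a\sum_{\Gamma\neq\Gamma'}V_\Gamma(a)V_{\Gamma'}(a)=\frac{|R|}{D}+X.
\]
Now apply Lemma \ref{lem-forest}(ii).

(iii) Up to translation, $y_\Gamma$ is determined by the relative positions and the signs of the points of $\Gamma$. So the list is determined by an ordered forest of rooted plane trees on at most $j$ vertices, with a sign at each vertex and a direction and a label on each edge. Apart from the labels, there are $2^{O(j)}$ choices. The number of sequences of $i\leq j$ positive integers with product at most $(16D)^j$ is at most $(16D)^{2j}\bigl(\sum_{b\geq1}b^{-2}\bigr)^i=(2D)^{O(j)}$.
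\end{proof}

\subsection{Gluing overlapping pieces}
Rounding is not additive, so pieces that overlap must be joined before they are rounded. We work with pairs $(g,\phi)$ of Laurent polynomials, in which $g$ will hold what has already been rounded and $\phi$ what remains. A pair is translated by translating both entries together. Lists and catalogs of pairs are defined as before.

Consider a finite family of pairs. A \emph{port} is a member $(g,\phi)$ together with a point of $\supp\phi$. Two members are adjacent if they have ports at the same point. To \emph{glue} the family is to replace each connected component by the sum of its members. After gluing, the second entries have disjoint supports. The \emph{catalog of} a collection of families consists of all lists obtained by ordering one of the families.

\begin{lem}\label{lem-glue}
Suppose that a collection of families has catalog $\cC$, and that each family has at most $j$ members and at most $p$ ports. Then the catalog of the glued families has size at most $\binom{p+j}{j}^2|\cC|$.
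\end{lem}

\begin{proof}
Take a family and an ordering of its connected components. We list the members one component at a time, in that order. Begin a component by listing any one of its members. Then go through the ports of the listed members, ordered first by the place of the member in the list and then by exponent. Whenever unlisted members have a port at the same point as the current port, append them to the list, \emph{mark} those ports of theirs, and call the current port the \emph{parent} of each of them.

The resulting list lies in $\cC$. Record it, along with the set of marked ports and the multiset of their parents. Ports are specified by their rank in the order above, so there are at most $\binom{p+j}{j}$ choices for the set and at most as many for the multiset.

By construction, the parent of the $i$th marked port is the $i$th smallest element of the multiset. The members without a marked port are exactly those that begin a component. Every other member is positioned by aligning its marked port with the parent of that port. So the record determines the ordered list of component sums, each up to translation.
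\end{proof}

\subsection{Combining the levels}

\begin{proof}[Proof of Theorem \ref{thm-catalog}]
\emph{Step 1: a random binary expansion.} Fix $f\in\cF$ and put $f_0=f$. Given $f_s\in2^s\ZL$, let $R_s$ be the set of $n$ for which $f_s[n]/2^s$ is odd. Choose fresh independent uniform signs $\eps_s$ on $R_s$, and put
\[
f_{s+1}=f_s-2^s\eps_s\in2^{s+1}\ZL.
\]
Since $|f_s[n]|\geq2^s$ on $R_s$, the sequence $\|f_s\|_1$ is a nonnegative martingale. It follows that $\Ex|R_s|\leq2^{-s}k$. By orthogonality of the increments of $f_s$,
\[
\Ex\|f-f_s\|_2^2=\sum_{q<s}4^q\,\Ex|R_q|\leq2^sk.
\]
Apply Lemma \ref{lem-level} to $R_s$ and $\eps_s$ with $D=2^{8s}$, using one sequence of offsets, independent of the signs, for all $s$ and all $f$. Call the resulting pieces $y_{s,\Gamma}$, and put
\[
u_s=\sum_\Gamma2^sy_{s,\Gamma},\qquad e_s=2^sw\eps_s-u_s.
\]
Conditioning on $R_s$, we get $\Ex\|e_s\|_4^4\leq51\cdot2^{-5s}k$.

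Consider the three statements that, for all $s\geq0$,
\begin{equation}\label{eq-good}
\|f_s\|_1\leq8k,\qquad \|f-f_s\|_2^2\leq16\cdot4^sk,\qquad \|e_s\|_4^4\leq816\cdot2^{-4s}k.
\end{equation}
The first fails with probability at most $1/8$, by the maximal inequality for martingales. Each of the others fails with probability at most $\sum_s2^{-s}/16=1/8$, by Markov's inequality. Averaging over $\cF$, we can fix the offsets so that at least half of the $f\in\cF$ admit signs for which \eqref{eq-good} holds. Call these $f$ \emph{good}, and fix such signs for each of them.

Let $S$ be the least integer with $2^S>8k$. From now on, sums over levels stop at $S-1$. For good $f$ we have $f_S=0$, and for $0\leq s<S$,
\begin{equation}\label{eq-levels}
|R_s|\leq8\cdot2^{-s}k,\qquad wf_s=\sum_{q\geq s}(u_q+e_q),\qquad \Bigl\|\sum_{q\geq s}e_q\Bigr\|_4^4=O(k).
\end{equation}
The last estimate is the triangle inequality applied to $\|e_q\|_4\leq2^{-q}(816k)^{1/4}$.

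\medskip

\noindent\emph{Step 2: rounding from the top down.} Put $\eta_s=4^{-s-1}$, so that $\sum_{q>s}\eta_q\leq\eta_s/3$. The \emph{rule at level $s$} splits a real number $\xi$ as $g+\phi+d$. Here $g$ is the integer with $\xi-g\in(-\frac12,\frac12]$, and $(\phi,d)$ is $(\xi-g,0)$ if $|\xi-g|>\eta_s$ and $(0,\xi-g)$ otherwise.

Let $f$ be good and put $\phi_S=0$. For $s=S-1,\dots,0$, apply the rule at level $s$ to each coefficient of $\phi_{s+1}+u_s$, obtaining
\[
\phi_{s+1}+u_s=g_s+\phi_s+d_s.
\]
Together with \eqref{eq-levels}, this gives
\begin{equation}\label{eq-telescope}
wf_s=\phi_s+\sum_{q\geq s}(g_q+d_q+e_q).
\end{equation}

Let $a\in\supp\phi_s$. Then $\phi_s[a]$ is at distance more than $\eta_s$ from $\Z$. Also $d_s[a]=0$, so $|\sum_{q\geq s}d_q[a]|\leq\eta_s/3$. Since $wf$ and the $g_q$ have integer coefficients, \eqref{eq-telescope} shows that the coefficient of $w(f_s-f)-\sum_{q\geq s}e_q$ at $a$ has absolute value at least $2\eta_s/3$. By \eqref{eq-isom}, \eqref{eq-good} and \eqref{eq-levels}, it follows that
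\begin{equation}\label{eq-support}
|\supp\phi_s|\leq\Bigl(\frac3{\eta_s}\Bigr)^2\|f_s-f\|_2^2+\Bigl(\frac3{\eta_s}\Bigr)^4\Bigl\|\sum_{q\geq s}e_q\Bigr\|_4^4=O(2^{8s}k).
\end{equation}

Next put $h=wf-\sum_{q\geq0}g_q\in\ZL$ and $e=\sum_{q\geq0}e_q$. By \eqref{eq-telescope} with $s=0$, each coefficient of $h-e$ has absolute value at most $\frac12+\frac1{12}$. If $h[a]\neq0$, then $|e[a]|\geq\frac5{12}|h[a]|$. Hence
\begin{equation}\label{eq-rest}
\|h\|_1\leq\|h\|_4^4\leq(12/5)^4\|e\|_4^4=O(k).
\end{equation}

\medskip

\noindent\emph{Step 3: counting the pieces.} For each good $f$ we define families of pairs $\Pi_S,\dots,\Pi_0$, starting with $\Pi_S$ empty. To obtain $\Pi_s$ from $\Pi_{s+1}$, do the following.
\begin{itemize}
\item[(a)] Add the pairs $(0,2^sy_{s,\Gamma})$, one for each component $\Gamma$ at level $s$.
\item[(b)] Glue the resulting family.
\item[(c)] In each pair $(g,\phi)$, split $\phi=g'+\phi'+d'$ by the rule at level $s$, and replace the pair by $(g+g',\phi')$.
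\end{itemize}
After (b) the second entries have disjoint supports, so applying the rule to them separately is the same as applying it to their sum. By downward induction, the members of $\Pi_s$ add up to $(\sum_{q\geq s}g_q,\ \phi_s)$, and their second entries have disjoint supports.

Let $\cC_s$ be the catalog of the families $\Pi_s$, as $f$ ranges over the good polynomials. Then $|\cC_S|=1$. Fix $s<S$ and put $j=\lfloor16\cdot2^{-s}k\rfloor$, so that $j\geq8\cdot 2^{-s}k\geq1$. After (a), a family has at most $\sum_{q\geq s}|R_q|\leq j$ members. By \eqref{eq-support} and Lemma \ref{lem-level}(i), it has at most $p=O(2^{8s}k)$ ports.

An ordering of the family after (a) interleaves a list from $\cC_{s+1}$ with a list of the new pairs. By Lemma \ref{lem-level}(iii), operation (a) therefore multiplies the size of the catalog by at most $2^{O((s+1)j)}$. By Lemma \ref{lem-glue}, operation (b) multiplies it by at most
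\[
\binom{p+j}{j}^2\leq\Bigl(\frac{3(p+j)}{j}\Bigr)^{2j}=2^{O((s+1)j)}.
\]
Operation (c) is a fixed map on pairs that commutes with translation, so it does not enlarge the catalog. Consequently
\[
\log|\cC_0|=O\Bigl(\sum_{s\geq0}(s+1)2^{-s}k\Bigr)=O(k).
\]

The first entries of $\Pi_0$, of which there are at most $16k$, add up to $wf-h$. By \eqref{eq-rest}, $h$ is a sum of $O(k)$ signed monomials. So take the first entries of the lists in $\cC_0$, and insert up to $O(k)$ entries $\pm1$ in all possible ways. This multiplies the number of lists by at most $2^{O(k)}$ and gives the required catalog.
\end{proof}

\subsection{The exponential bound}

\begin{thm}\label{thm-general}
There is an absolute constant $C$ with the following property. For every non-reciprocal algebraic number $\theta$, every $v\neq0$ and every $k\geq1$, there are at most $C^k$ nondegenerate representations $Q$ of $v$ with $\|Q\|_1\leq k$.
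\end{thm}

\begin{proof}
Let $\mathcal Q$ be a finite nonempty set of such representations, and fix $Q_0\in\mathcal Q$. By \eqref{eq-isom} and \eqref{eq-lift}, Theorem \ref{thm-catalog} applies to $\{Q-Q_0:Q\in\mathcal Q\}$ with $2k$ in place of $k$. Lemma \ref{lem-assemble} then gives $|\mathcal Q|/2\leq16^{O(k)}2^{O(k)}$.
\end{proof}

\begin{thm}\label{thm-main}
There is an absolute constant $C$ such that $N_\alpha(k)\leq C^k$ for all $\alpha>0$ and $k\geq2$. If $\alpha_0$ is the capacity of the profile $\{2,3\}$, then $N_{\alpha_0}(k)\geq2^{k-1}$ for all $k\geq2$.
\end{thm}

\begin{proof}
The upper bound follows from Lemma \ref{lem-nonrec} and Theorem \ref{thm-general}.

For the lower bound, let $a_1\leq\dots\leq a_k$ and $b_1\leq\dots\leq b_{k'}$ be profiles of capacity $\alpha$. Then
\[
a_1,\dots,a_{k-1},\ a_k+b_1,\dots,a_k+b_{k'}
\]
is a profile of capacity $\alpha$, in nondecreasing order. Its first $k-1$ entries determine $a_k$ by \eqref{eq-cap}, and the remaining entries then determine the $b_i$. Thus
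\begin{equation}\label{eq-super}
N_\alpha(k+k'-1)\geq N_\alpha(k)N_\alpha(k').
\end{equation}
Since $z^5+z-1=(z^3+z^2-1)(z^2-z+1)$, the profile $\{1,5\}$ also has capacity $\alpha_0$. So $N_{\alpha_0}(2)\geq2$, and induction finishes the proof.
\end{proof}

By Theorem \ref{thm-main} and \eqref{eq-super}, the constant
\[
\gamma=\sup_{k\geq2}N(k)^{1/(k-1)}=\limsup_{k\to\infty}N(k)^{1/k}
\]
is finite. The six profiles $\{1,6,10\}$, $\{1,7,8\}$, $\{2,4,8\}$, $\{2,5,6\}$, $\{3,3,7\}$ and $\{3,4,5\}$ all have capacity $\alpha_0$, so $\gamma\geq\sqrt6$. The upper bound that our proof yields is very large, and we do not know the value of $\gamma$.

\section{What the dimension of a fractal tree determines}\label{sec-trees}

\subsection{The dimensions of points}
Call two trees $T,T'\subseteq\Sigma_m^*$ with $k$ terminal nodes \emph{pointwise equivalent} if their terminal nodes can be numbered so that $\dim(x_T(y))=\dim(x_{T'}(y))$ for every $y\in\Sigma_k^\infty$.

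\begin{thm}
Let $m,k\geq2$. Two trees in $\Sigma_m^*$ with $k$ terminal nodes are pointwise equivalent if and only if they have the same profile. For $0<\beta\leq1$, those with $\sdim(F_T)=\beta$ fall into exactly $N_{\beta\log m}(k)$ equivalence classes. This number is at most $C^k$, and it is at least $2^{k-1}$ when $\beta=\alpha_0/\log m$.
\end{thm}

\begin{proof}
Trees with the same profile are pointwise equivalent by \eqref{eq-porter}. Conversely, let $p$ be a probability vector on $\Sigma_k$ with positive rational entries and entropy $H(p)$. For almost every $y$ under the corresponding Bernoulli measure, the letters have frequencies $p_i$, and $K(y\uh n)/n\to H(p)$ \cite{ZL70}. For such $y$, Equation \eqref{eq-porter} gives
\[
\dim(x_T(y))=\frac{H(p)}{\log(m)\sum_ip_i\ell_T(i)}.
\]
Pointwise equivalence thus forces $\sum_ip_i\ell_T(i)=\sum_ip_i\ell_{T'}(i)$ for all such $p$, and so $\ell_T=\ell_{T'}$.

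A length function of capacity $\beta\log m\leq\log m$ satisfies $\sum_im^{-\ell(i)}\leq1$. By Kraft's theorem it is $\ell_T$ for some $T\subseteq\Sigma_m^*$. The remaining claims now follow from Theorem \ref{thm-main}, since $\alpha_0<1$.
\end{proof}

The count can also be expressed in terms of description length.

\begin{cor}
Let $A$ be a profile with $k$ entries and capacity $\alpha$, and let $P$ be the minimal polynomial of $2^{-\alpha}$. Then $K(P)-O(1)\leq K(A)\leq K(P)+O(k)$.
\end{cor}

\begin{proof}
We can compute $P$ from $A$. Given $P$ and $k$, we can enumerate the profiles of the length functions $\ell$ on $\Sigma_k$ with $P\mid f_\ell$. There are at most $C^k$ of them, so $k$ and the index of $A$ together take $O(k)$ bits.
\end{proof}

\subsection{Typical length functions}
Theorem \ref{thm-main} concerns the worst case. For most length functions there is no ambiguity at all. The proof lifts \eqref{eq-lift} to several variables, in the manner of Schinzel \cite{Sch69}.

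\begin{thm}
Let $\ell$ be a length function on $\Sigma_k$ such that $\lambda(a)=\sum_ia_i\ell(i)$ is injective on $\{a\in\Z^k:\|a\|_1\leq5k^2\}$. Then every length function on $\Sigma_k$ with the same capacity is a permutation of $\ell$. This applies to all but $O_k(L^{k-1})$ of the $L^k$ length functions with values at most $L$.
\end{thm}

\begin{proof}
The substitution $x_i\mapsto z^{\ell(i)}$ is injective on Laurent polynomials in $x_0,\dots,x_{k-1}$ whose exponents satisfy $\|a\|_1\leq5k^2$. It sends the irreducible polynomial $\Phi=1-\sum_ix_i$ to $f=f_\ell$. In several variables, $*$ inverts every variable. Let $\alpha$ be the capacity of $\ell$, and let $P$ and $w$ belong to $\theta=2^{-\alpha}$.

We first identify $P^*/P$. The integer polynomial $h=wf$ satisfies $hh^*=ff^*$ and $\|h\|_2^2=k+1$. So $h$ has at most $k+1$ terms, while $ff^*$ has $k(k+1)$ nonconstant terms. It follows that every difference of two exponents of $h$ is an exponent of $ff^*$. A translate of $h$ is therefore the image of an integer polynomial $H$ with exponents of norm at most $2$, and injectivity gives $HH^*=\Phi\Phi^*$. By unique factorization, $H$ is a signed monomial times $\Phi$ or $\Phi^*$. The first case gives $P^*=\pm z^nP$, contrary to Lemma \ref{lem-nonrec}. Hence $P^*/P=\pm z^nf^*/f$ for some $n$.

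Let $\ell'$ be a length function on $\Sigma_k$ of capacity $\alpha$. By \eqref{eq-isom} and \eqref{eq-lift},
\[
f^*f_{\ell'}-fG=0\quad\text{for some }G\in\ZL\text{ with }\|G\|_2^2\leq k^2+1.
\]
Expanding $f_{\ell'}$ and $G$ into their terms writes the left side as a sum of at most $k^2+k+2\leq2k^2$ items $cz^nf^*$ and $cz^nf$. Join two items if their supports meet. The connected component of the item $1\cdot f^*$ sums to zero. Since $f(\theta)=0\neq f^*(\theta)$, evaluation at $\theta$ shows that this component uses every term of $f_{\ell'}$. So it gives an identity $f^*f_{\ell'}=fG'$.

The shifts $n$ of adjacent items differ by some $\lambda(a)$ with $\|a\|_1\leq2$. Every exponent of $f_{\ell'}$ and of $G'$ is thus some $\lambda(a)$ with $\|a\|_1\leq4k^2$. By injectivity, the identity lifts to
\[
\Phi^*\cdot\Bigl(1-\sum_ix^{b_i}\Bigr)=\Phi\widehat G,\qquad\text{where }\lambda(b_i)=\ell'(i).
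\]
At a probability vector $p$ with positive entries we have $\Phi(p)=0\neq\Phi^*(p)$, so $\sum_ip^{b_i}=1$. Letting one coordinate of $p$ tend to $0$, with the others bounded below, shows that the nonzero vectors $b_i$ have no negative entries. The equation then extends to the vertices of the simplex, and so for each $j$ one of the $k$ monomials is a power $x_j^{m_j}$ with $m_j\geq1$. Finally $\sum_jp_j^{m_j}=1$ forces every $m_j=1$. Thus $\ell'$ is a permutation of $\ell$.

The hypothesis fails only on $O_k(1)$ hyperplanes, which gives the last claim.
\end{proof}

\subsection{The role of the hypotheses}
The exponential bound depends on the lengths being integers, as they are for trees. It already fails for self-similar sets whose contraction ratios have the form $2^{-a}3^{-b}$.

\begin{prop}
If lengths $a+b\log3$ with integers $a\geq1$ and $b\geq0$ are allowed, then at least $k^{k/7-o(k)}$ profiles with $k$ entries have capacity $1$.
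\end{prop}

\begin{proof}
Let $n=\lfloor k/7\rfloor\geq1$. Choose a set $A$ of $n$ numbers $2^{-a}3^{-b}$ with $n<a,b\leq2n$. There are $\binom{n^2}{n}\geq n^n$ choices. The difference between $1$ and the sum of $A$ is a multiple of $6^{-2n}$ in $(0,1)$. Its mixed-radix expansion with place values $2^{-1},\dots,2^{-2n},2^{-2n}3^{-1},\dots,2^{-2n}3^{-2n}$ writes it as a sum of at most $6n$ permitted terms. Split these terms into halves, one at a time, until there are $k$ terms in all, including those of $A$. Each resulting multiset contains at most $2^k$ sets $A$, so we obtain at least $n^n2^{-k}$ profiles.
\end{proof}

The other ingredient was non-reciprocity, which Lemma \ref{lem-nonrec} supplies for every capacity. To remove it from Theorem \ref{thm-general} for real $\theta>1$, one would have to solve Lehmer's problem for Salem numbers. Recall that a Salem number is a real algebraic integer $\theta>1$ whose other conjugates lie in the closed unit disk, with at least one on the unit circle.

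\begin{prop}
If the conclusion of Theorem \ref{thm-general} holds for a Salem number $\theta$ with a constant $C$, then $\theta\geq2^{1/\lceil2C\rceil}$.
\end{prop}

\begin{proof}
Let $d$ be the degree of $\theta$ and let $L=\lceil2C\rceil$. There are $\binom{Lk}{k}\geq L^k$ sums of $k$ distinct powers $\theta^n$ with $0\leq n<Lk$, and all are nondegenerate. Their values lie in $\Z[\theta]$. They are at most $k\theta^{Lk}$, and have modulus at most $k$ under every other embedding. Counting lattice points shows that there are $O_\theta(k^d\theta^{Lk})$ such values. So $L^k=O_\theta(C^kk^d\theta^{Lk})$, and letting $k\to\infty$ gives $\theta^L\geq L/C\geq2$.
\end{proof}

\end{document}
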